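# Solvability of randomly corrected two-sided projections of nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwetlick and Schreiber asked whether the two-sided projection $V^HT(\lambda)U$ of a nonlinear eigenvalue problem is solvable, and how its error depends on the angles $\xi,\eta$ between the search spaces and the right and left eigenvectors $x_*,y_*$. In general it is not solvable, and it determines the eigenvalue $\lambda_*$ only to first order. We add a random correction built from the two block residuals. For every regular holomorphic $T$ and all search spaces of equal dimension $k$, the expected distance from $\lambda_*$ to the corrected spectrum, cut off at the boundary of the domain, is at most
$$\frac{2\pi^2\,\tau\,\sin\xi\,\sin\eta}{|y_*^H\dot T(\lambda_*)x_*|-\|\dot T(\lambda_*)\|\sin\xi\sin\eta},$$
provided the denominator is positive and the scaling parameter satisfies $\tau\ge\|T(\lambda_*)\|$. No spectral gap, stability constant or dimension enters. In the worst case, no list of bounded length computed from the same data does better by more than a constant factor. For arbitrary Jordan structure and small angles we prove a Hölder bound that requires no approximation of generalized eigenvectors. For matrix polynomials of degree $d$, a deterministic list of at most $4kd$ numbers attains the displayed bound within a factor two. The proofs rest on a dimension-free theorem of Landau type for holomorphic families of subspaces.

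**Key words.** nonlinear eigenvalue problem, Petrov–Galerkin projection, Jacobi–Davidson, randomization, value distribution

**AMS subject classifications.** 65F15, 65H17, 30D35

## 1. Introduction

Let $D\subset\mathbb C$ be a domain, and let $T:D\to\mathbb C^{n\times n}$ be holomorphic and regular, i.e., $\det T\not\equiv0$. An eigentriplet of the problem
$$T(\lambda)x=0\tag{1.1}$$
consists of $\lambda_*\in D$ and unit vectors $x_*,y_*$ with $T(\lambda_*)x_*=0$ and $y_*^HT(\lambda_*)=0$. Put $\alpha_*=y_*^H\dot T(\lambda_*)x_*$. If $\lambda_*$ is simple, $1/|\alpha_*|$ is its condition number.

Two-sided subspace methods replace (1.1) by
$$V^HT(\lambda)Uc=0,\qquad U,V\in\mathbb C^{n\times k},\quad U^HU=V^HV=I,\quad 1\le k<n.\tag{1.2}$$
The quality of the two spaces is measured by
$$\sin\xi=\|Px_*\|,\qquad\sin\eta=\|Qy_*\|,\qquad P=I-UU^H,\quad Q=I-VV^H.$$
Schwetlick and Schreiber [8, §4] solve (1.2) in each step of their primal-dual Jacobi–Davidson method. They leave open whether it has a solution, and how the error of a solution depends on $\xi$ and $\eta$.

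The natural guess is an error of size $\|T(\lambda_*)\|\,\xi\eta/|\alpha_*|$. For $k=1$ and sufficiently small angles this is proved in [9]. The variational theory [3] also gives a product of two approximation errors. It assumes a stable, convergent sequence of spaces, and its constants depend on the separation of $\lambda_*$ from the remaining spectrum. On arbitrary subspaces the Rayleigh–Ritz method is much less reliable; see [5] for linear and [6] for nonlinear problems. Even for interior eigenvalues of Hermitian matrices its error can be of first order [10, Example 1].

The closest earlier result is due to Shao [10], who replaces $V$ by a Gaussian matrix. For a simple eigenvalue this gives an error $O(\xi)$ with high probability, once $\xi$ is below a threshold that depends on the dimensions and on the eigenvalue and eigenvector condition numbers. Shao remarks that separate left and right extractions, followed by a Rayleigh quotient, give $O(\xi\eta)$. A bound obtained this way inherits the threshold and two eigenvector error constants, each of which grows with $k$ and with the inverse gap. Strauss [12] uses a non-Hermitian modification of the Galerkin problem for the related purpose of treating self-adjoint operators in spectral gaps.

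We show that the natural guess holds without such thresholds and factors if (1.2) receives one random correction term. Section 2 obtains this term by replacing the correction operator of [8] with a quotient of two Gaussian matrices.

Section 3 contains the main result, Theorem 5. Without a gap there need not be a contour on which Rouché's theorem applies. We use instead the principle behind Landau's theorem: a meromorphic function with a large spherical derivative at one point omits few values near that point. The main step carries this principle over to families of subspaces with no loss in the dimension.

Section 4 treats multiple and defective eigenvalues by means of the singularity function of [8]. Section 5 gives a deterministic extraction for matrix polynomials and a test for spurious values. The examples in Section 6 answer the question of [8] negatively for the uncorrected problem and show that our bound has the right form.

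Norms are Euclidean or spectral, $\sigma_1\ge\dots\ge\sigma_n$ are singular values, and $\dagger$ marks the Moore–Penrose inverse. A Gaussian matrix has independent standard complex normal entries.

## 2. Motivation of the algorithm

A method that has formed the block residuals $T(\lambda)U$ and $T(\lambda)^HV$ knows
$$T_0(\lambda):=T(\lambda)-QT(\lambda)P.\tag{2.1}$$
The missing part $QT(\lambda)P$ is the block version of the operator in the correction equation of [8].

In bases adapted to $U$ and $V$, write
$$T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix},$$
where $T_{22}$ represents this operator. Wherever $T_{22}$ is nonsingular, (1.1) is equivalent to the singularity of $T_{11}-T_{12}T_{22}^{-1}T_{21}$. Problem (1.2) replaces $T_{22}^{-1}$ by zero. We replace it by a random matrix.

Only the directions reached by the residuals matter. Choose $U_1,V_1\in\mathbb C^{n\times p}$, $p\ge1$, with orthonormal columns such that $U^HU_1=V^HV_1=0$ and
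$$\operatorname{im}PT(\lambda)^HV\subset\operatorname{im}U_1,\qquad\operatorname{im}QT(\lambda)U\subset\operatorname{im}V_1\qquad(\lambda\in D).\tag{2.2}$$
This is always possible with $p=n-k$. If $T(\lambda)=\sum_{j=1}^qf_j(\lambda)A_j$, then $p\le qk$ suffices: orthonormalize the columns of the $PA_j^HV$ and of the $QA_jU$, and pad the two bases to equal size.

---

**Algorithm 1. Corrected two-sided projection**

**Input:** $U$, $V$ and a scaling parameter $\tau>0$

**S1:** Choose $U_1,V_1$ as in (2.2). Set
$$M(\lambda)=V^HT(\lambda)U,\qquad S(\lambda)=V^HT(\lambda)U_1,\qquad R(\lambda)=V_1^HT(\lambda)U.$$

**S2:** Draw independent Gaussian $G_1,G_2\in\mathbb C^{p\times p}$. Set $\Gamma=G_1^{-1}G_2$.

**S3:** Return the set $\Theta\subset D$ of eigenvalues of the $k\times k$ function
$$T_\Gamma(\lambda)=M(\lambda)-\tau^{-1}S(\lambda)\,\Gamma\,R(\lambda).$$

---

The algorithm needs the products $A_jU$ and $A_j^HV$, and no linear solves with $T$. The law of $\Gamma$ is the spherical ensemble studied in [7]. We choose it because the graph of $\Gamma$ is a uniformly distributed subspace.

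Errors will be measured by
$$e(z)=\operatorname{dist}\bigl(z,\ \Theta\cup(\mathbb C\setminus D)\bigr).\tag{2.3}$$
If the closed disc of radius $r$ about $z$ lies in $D$, then $e(z)\le r$ means that $T_\Gamma$ has an eigenvalue in this disc. Thus a bound for $e$ gives both solvability and accuracy.

## 3. Convergence analysis

We start from a scalar fact. It is a form of the area theorems of Dufresnoy [4] and of Alexander, Taylor and Ullman [2], and we include the classical argument.

**Lemma 1.** *Let $\varphi=(\varphi_1,\varphi_2)^T$ be holomorphic for $|z-z_0|<r$, with $\varphi(z_0)\ne0$, and put*
$$\varphi^\#=\frac{|\det[\varphi(z_0),\dot\varphi(z_0)]|}{\|\varphi(z_0)\|^2}.$$
*If $a$ is uniformly distributed on the unit sphere of $\mathbb C^2$, then $a^T\varphi$ has no zero in the disc with probability at most $1/(1+(r\varphi^\#)^2)$.*

*Proof.* Assume $\varphi^\#>0$. After a unitary change of coordinates, $\varphi_2(z_0)=0$. Then $f=\varphi_1/\varphi_2$ has a simple pole at $z_0$, and $|(1/f)'(z_0)|=\varphi^\#$. The set $E\subset\mathbb C$ of values omitted by $f$ is compact. Let $|E|$ be its area.

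The Ahlfors–Beurling inequality [1] states that
$$c(w)=\int_E\frac{dA(\zeta)}{w-\zeta}\qquad\text{satisfies}\qquad|c(w)|\le\sqrt{\pi|E|}.$$
The function $c\circ f$ is holomorphic in the disc, and its derivative at $z_0$ has modulus $|E|\varphi^\#$. Cauchy's estimate gives $|E|\le\pi/(r\varphi^\#)^2$.

If $a^T\varphi$ has no zero, then $w=-a_2/a_1\in E$. The density of $w$ is $\pi^{-1}(1+|w|^2)^{-2}$, which decreases with $|w|$. Hence the probability of $E$ is at most that of the disc $|w|\le1/(r\varphi^\#)$, which is the stated number. $\square$

For subspaces, the following quantity takes the place of $\varphi^\#$.

**Definition 2.** A family of subspaces $\mathcal L(z)$ is *holomorphic* if it is locally the range of a holomorphic matrix function $J(z)$ with independent columns. A *section* is a function $h=Jq$ with $q$ holomorphic. The component of $\dot h(z)$ orthogonal to $\mathcal L(z)$ equals $Z(z)h(z)$, where
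$$Z=(I-JJ^\dagger)\dot JJ^\dagger:\ \mathcal L(z)\to\mathcal L(z)^\perp.$$
We call $\omega(z)=\|Z(z)\|$ the *speed* of the family.

The description by sections shows that $Z$ does not depend on $J$. It also shows that adding a constant orthogonal summand to $\mathcal L(z)$ leaves the speed unchanged.

Let $\Pi(z)$ be the orthogonal projector onto $\mathcal L(z)$. Differentiate $\Pi^2=\Pi$ and $\Pi h=h$ along a segment with unit direction $\theta$. The derivative of $\Pi$ then has zero diagonal blocks and off-diagonal blocks $\theta Z$ and $(\theta Z)^H$. Therefore
$$\|\Pi(z_1)-\Pi(z_0)\|\le|z_1-z_0|\max_{[z_0,z_1]}\omega.\tag{3.1}$$

**Lemma 3.** *Let $F:D\to\mathbb C^{k\times(k+p)}$ and $H:D\to\mathbb C^{2p\times(k+p)}$ be holomorphic. Suppose that $F(z_0)$ has rank $k$ and that $H(z_0)$ is injective on $\ker F(z_0)$. Let $\omega$ be the speed at $z_0$ of the family $\mathcal L(z)=H(z)\ker F(z)$. For a Gaussian $W\in\mathbb C^{p\times2p}$, put*
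$$\Phi_W(z)=\det\begin{bmatrix}F(z)\\WH(z)\end{bmatrix},$$
*and let $e$ be the distance from $z_0$ to the union of $\mathbb C\setminus D$ and the zero set of $\Phi_W$. Then $\Phi_W(z_0)\ne0$ almost surely, and*
$$\Pr(e>r)\le\frac{\pi}{\omega r}\quad(r>0),\qquad\mathbb E\,e\le\frac{\pi^2}{\omega}.$$

*Proof.* Near $z_0$ choose a holomorphic nonsingular matrix $[K_0,K]$ whose last $p$ columns $K$ span $\ker F$, and put $J=HK$. Multiplying the matrix in $\Phi_W$ by $[K_0,K]$ makes it block triangular. Hence, near $z_0$,
$$\Phi_W(z)=c(z)\det(WJ(z)),\tag{3.2}$$
where $c$ has no zero and does not depend on $W$. Since $J(z_0)$ has rank $p$, the first assertion follows. For the others we may assume $\omega>0$.

*Reduction to one parameter.* The zeros of $\Phi_W$ depend only on the row space of $W$, which is uniformly distributed. We generate this space differently. Let $w_1,\dots,w_{2p}$ be a Haar distributed orthonormal basis of $\mathbb C^{2p}$, let $a$ be an independent uniform unit vector in $\mathbb C^2$, and set
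$$W_0=[w_1,\dots,w_{p-1}]^H,\qquad B=[w_p,w_{p+1}]^H,\qquad W=\begin{bmatrix}W_0\\a^TB\end{bmatrix}.$$
The determinant is linear in its last row. Thus $\Phi_W=a^T\varphi$ on all of $D$, with a holomorphic $\varphi:D\to\mathbb C^2$ that depends only on the basis.

*Computation of $\varphi^\#$.* Almost surely the spaces
$$\mathcal L(z_0)\cap\ker W_0\qquad\text{and}\qquad\mathcal L(z_0)^\perp\cap\operatorname{span}\{w_1,\dots,w_{p+1}\}$$
are one-dimensional. Let $h$ and $g$ be unit vectors spanning them. Almost surely $Bh\ne0$ and $Bg\ne0$.

Expand $\det(WJ)$ along its last row. The cofactors form a nonzero holomorphic null vector of $W_0J(z)$ near $z_0$. By (3.2), $\varphi(z)$ is therefore a nonvanishing scalar multiple of $Bh(z)$, where $h(z)$ is a section with $W_0h(z)=0$ and $h(z_0)=h$. A scalar factor does not affect $\varphi^\#$.

By the choice of $g$ and $h(z)$ we have $g^Hh(z)=(Bg)^HBh(z)$. At $z_0$ this vanishes, so $Bg$ and $Bh$ are orthogonal in $\mathbb C^2$. Consequently, with $Z=Z(z_0)$,
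$$\varphi^\#=\frac{|(Bg)^HB\dot h(z_0)|}{\|Bg\|\,\|Bh\|}=\frac{|g^HZh|}{\|Bg\|\,\|Bh\|}.\tag{3.3}$$

*Averaging.* Given $W_0$, the pair $w_p,w_{p+1}$ is a uniform orthonormal pair in the $(p+1)$-dimensional space $\ker W_0$, which contains $h$. Hence $\mathbb E\|Bh\|^2=2/(p+1)$. Conditioning on $\operatorname{span}\{w_1,\dots,w_{p+1}\}$ gives the same value for $\mathbb E\|Bg\|^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\|Bg\|\,\|Bh\|\le\frac2{p+1}.\tag{3.4}$$

The law of the basis is invariant under unitary maps $O_1\oplus O_2$ of $\mathcal L(z_0)\oplus\mathcal L(z_0)^\perp$. Such a map sends $h,g$ to $O_1h,O_2g$ and preserves $\|Bh\|$ and $\|Bg\|$. In the numerator of (3.3) we may therefore take $h$ and $g$ to be uniform on their unit spheres, independent of each other and of the denominator.

For a uniform unit vector $u\in\mathbb C^p$, the beta distribution of $|u_1|^2$ gives
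$$\mathbb E\,|u_1|^{-1}=\sqrt\pi\,\frac{\Gamma(p)}{\Gamma(p-\frac12)}\le\sqrt{\pi p},$$
where $\Gamma(\cdot)$ is Euler's function and the inequality follows from its log-convexity. Apply this first to $g$. Then use $\|Zh\|\ge\omega|v^Hh|$, with $v$ a leading right singular vector of $Z$, and apply it to $h$. The result is $\mathbb E|g^HZh|^{-1}\le\pi p/\omega$. Together with (3.4),
$$\mathbb E\,\frac1{\varphi^\#}\le\frac2{p+1}\cdot\frac{\pi p}{\omega}\le\frac{2\pi}\omega.\tag{3.5}$$

*Conclusion.* If $e>r$, the disc of radius $r$ lies in $D$ and contains no zero of $a^T\varphi$. Lemma 1, applied for a fixed basis, gives
$$\Pr(e>r)\le\mathbb E\,\frac1{1+(r\varphi^\#)^2}.$$
The tail bound follows from $1+t^2\ge2t$ and (3.5). Integration over $r$ gives $\mathbb E\,e\le\frac\pi2\,\mathbb E(1/\varphi^\#)\le\pi^2/\omega$. $\square$

We now identify the family that belongs to Algorithm 1. Call $z$ a *base point* if $T(z)U$ or $T(z)^HV$ has rank less than $k$. A base point is an eigenvalue of $T$. It is also an eigenvalue of every $T_\Gamma$, since $M(z)$ then shares a right null vector with $R(z)$ or a left null vector with $S(z)$.

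For vectors $x,y$ with
$$V^HT(z)x=0,\qquad y^HT(z)U=0,\tag{3.6}$$
define
$$h_z(x)=\begin{bmatrix}\tau Px\\T_0(z)x\end{bmatrix},\qquad g_z(y)=\begin{bmatrix}-\tau^{-1}T_0(z)^Hy\\Qy\end{bmatrix}.$$
Both lie in $\mathcal H=\operatorname{im}P\times\operatorname{im}Q$. Put $\rho(z)=0$ at base points, and otherwise
$$\rho(z)=\inf\frac{\|g_z(y)\|\,\|h_z(x)\|}{|y^H\dot T_0(z)x|}.\tag{3.7}$$
The infimum is over all $x,y$ satisfying (3.6) with nonzero denominator, and $\inf\emptyset=\infty$. We call $\rho(z)$ the *resolution* at $z$. It is deterministic and depends only on $U,V,\tau$ and the block residuals.

**Lemma 4.** *For all $z\in D$ and $r>0$,*
$$\Pr(e(z)>r)\le\pi\rho(z)/r,\qquad\mathbb E\,e(z)\le\pi^2\rho(z).$$
*If $z$ is not a base point, $T_\Gamma(z)$ is almost surely nonsingular.*

*Proof.* At a base point $e(z)=0$. At any other point, each equation in (3.6) defines a space of dimension $n-k$. The map $h_z$ is injective on the first space, because $h_z(x)=0$ implies $x\in\operatorname{im}U$ and $T(z)x=0$. Likewise $g_z$ is injective on the second. Thus
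$$\mathcal L(\zeta)=\{h_\zeta(x):V^HT(\zeta)x=0\}\tag{3.8}$$
is a holomorphic family of dimension $n-k$ near $z$.

Extend $x$ to a holomorphic $x(\zeta)$ with $V^HT(\zeta)x(\zeta)=0$. Since $T_0(\zeta)x(\zeta)\in\operatorname{im}Q$ and $T_0(z)^Hy\in\operatorname{im}P$,
$$g_z(y)^Hh_\zeta(x(\zeta))=y^H\bigl(T_0(\zeta)-T_0(z)\bigr)x(\zeta).$$
Setting $\zeta=z$ and counting dimensions shows that the vectors $g_z(y)$ form the orthogonal complement of $\mathcal L(z)$ in $\mathcal H$. Differentiation at $\zeta=z$ gives $g_z(y)^HZ(z)h_z(x)=y^H\dot T_0(z)x$. Hence the speed of (3.8) is $1/\rho(z)$.

Write $x=Uc+U_1c_1+x_2$ with $x_2$ orthogonal to $U$ and $U_1$. By (2.2), the constraint on $x$ reads $Mc+Sc_1=0$, and then
$$h_z(x)=\begin{bmatrix}\tau U_1c_1+\tau x_2\\V_1Rc\end{bmatrix}.$$
Up to an isometry and a constant orthogonal summand, (3.8) is therefore the family $H\ker F$ with
$$F=[M,\ S],\qquad H=\begin{bmatrix}0&\tau I\\R&0\end{bmatrix}.$$
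For $W=[G_1,G_2]$ we have
$$\Phi_W=\det\begin{bmatrix}M&S\\G_2R&\tau G_1\end{bmatrix}=\det(\tau G_1)\det T_\Gamma.$$
Lemma 3 gives all the assertions. $\square$

It remains to insert an eigentriplet into (3.7).

**Theorem 5.** *Let $T$ be regular and holomorphic, and let $U,V$ be arbitrary as in (1.2). Then $T_\Gamma$ is almost surely regular. Let $(\lambda_*,x_*,y_*)$ be an eigentriplet with $\|T(\lambda_*)\|\le\tau$ and*
$$\alpha_0:=\alpha_*-y_*^HQ\dot T(\lambda_*)Px_*\ne0,$$
*and put*
$$\delta_*=\frac{2\tau\sin\xi\sin\eta}{|\alpha_0|}.$$
*Then $\rho(\lambda_*)\le\delta_*$ and*
$$\mathbb E\,e(\lambda_*)\le\pi^2\delta_*.\tag{3.9}$$
*If $t>0$ and the disc $|\lambda-\lambda_*|\le t\delta_*$ lies in $D$, then $T_\Gamma$ has an eigenvalue in this disc with probability at least $1-\pi/t$.*

*Proof.* A point where $T$ is nonsingular is not a base point, so regularity follows from Lemma 4. If $\lambda_*$ is a base point, the other claims are immediate. Otherwise $x_*,y_*$ satisfy (3.6), and
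$$T_0(\lambda_*)x_*=-QT(\lambda_*)Px_*,\qquad T_0(\lambda_*)^Hy_*=-PT(\lambda_*)^HQy_*.$$
Hence $\|h_{\lambda_*}(x_*)\|\le\sqrt2\,\tau\sin\xi$ and $\|g_{\lambda_*}(y_*)\|\le\sqrt2\sin\eta$. The denominator in (3.7) is $|\alpha_0|$. Thus $\rho(\lambda_*)\le\delta_*$, and Lemma 4 applies. $\square$

Since $|\alpha_0|\ge|\alpha_*|-\|\dot T(\lambda_*)\|\sin\xi\sin\eta$, this proves the bound in the abstract. Only the *product* of the sines is compared with $|\alpha_*|$, which matters for the ill-conditioned problems of [8]. Nothing is assumed about the other eigenvalues or about $\|T(\lambda_*)^\dagger\|$, and $\lambda_*$ need not be simple. Taking the union over $j$ independent draws lowers the failure probability to at most $(\pi/t)^j$.

The theorem also gives a quadratic bound, free of gaps, for interior eigenvalues of Hermitian matrices.

**Corollary 6.** *Let $A=A^H$, $Ax_*=\lambda_*x_*$, $\xi<\pi/2$ and $\tau\ge\|A-\lambda_*I\|$. Take $V=U$ and $V_1=U_1$, so that $R=U_1^HAU$. Then*
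$$\mathbb E\,\operatorname{dist}\bigl(\lambda_*,\ \operatorname{spec}(U^HAU-\tau^{-1}R^H\Gamma R)\bigr)\le2\pi^2\tau\tan^2\xi.$$

*Proof.* For $T(\lambda)=A-\lambda I$ and $y_*=x_*$ we have $S=R^H$, $\eta=\xi$ and $\alpha_0=-\cos^2\xi$. $\square$

The corrected eigenvalues are complex. Passing to their real parts can only reduce the error.

## 4. An extension to arbitrary Jordan structure

At a defective eigenvalue $\alpha_*$ may vanish. We now give a bound that remains useful there. Its constant is governed by $\|T(\lambda_*)^\dagger\|$, the quantity identified in [8, §5] as the conditioning of the primal-dual correction equation.

Let $\lambda_*$ be any eigenvalue and $T_*=T(\lambda_*)$. If $T_*=0$, then $\lambda_*$ is a base point, so assume $T_*\ne0$. Let $T_*=Y_1\Sigma X_1^H$ be a reduced SVD, and put $\gamma=1/\|T_*^\dagger\|$. Let $X_*,Y_*\in\mathbb C^{n\times\ell}$ be orthonormal bases of $\ker T_*$ and $\ker T_*^H$. Denote the singular values of $PX_*$ by $\sin\xi_j$ and those of $QY_*$ by $\sin\eta_j$.

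The block form of the singularity function of [8] is
$$\mu(\lambda)=\frac{\det T(\lambda)}{\det C(\lambda)},\qquad C(\lambda)=\begin{bmatrix}T(\lambda)&Y_*\\X_*^H&0\end{bmatrix}.$$
Since $|\det C(\lambda)|=|\det(Y_1^HT(\lambda)X_1)|$, the denominator is nonzero whenever $\|T(\lambda)-T_*\|<\gamma$. Write
$$\mu(\lambda)=\mu_m(\lambda-\lambda_*)^m+\cdots,\qquad\mu_m\ne0,$$
so that $m$ is the algebraic multiplicity of $\lambda_*$.

**Theorem 7.** *Let $\tau\ge\|T_*\|$, and put*
$$\varepsilon=\prod_{j=1}^{\ell}(6\gamma\sin\xi_j\sin\eta_j).$$
*Suppose that the closed disc $\Delta$ of radius $r>0$ about $\lambda_*$ lies in $D$, that $\|T(\lambda)-T_*\|\le\gamma/10$ on $\Delta$, and that*
$$\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\log|\mu(\lambda_*+re^{i\theta})|\,d\theta\Bigr)\ge\varepsilon.\tag{4.1}$$
*Then*
$$\mathbb E\,e(\lambda_*)\le300\,\tau\,\|T_*^\dagger\|\,r.$$
*Condition (4.1) holds whenever $r\ge(\varepsilon/|\mu_m|)^{1/m}$.*

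*Proof.* The last sentence follows from Jensen's formula. If $\varepsilon=0$, then $\lambda_*$ is a base point, so let $\varepsilon>0$.

It suffices to find $z_0\in\Delta$ with $\rho(z_0)\le30\tau r/\gamma$. Indeed, $e(\lambda_*)\le r+e(z_0)$, and then Lemma 4, $\gamma\le\tau$ and $1+30\pi^2<300$ give the claim.

Suppose there is no such point. Then $\Delta$ contains no base point. By (3.1), the projectors onto the family (3.8) satisfy
$$\|\Pi(z)-\Pi(\lambda_*)\|\le s:=\frac\gamma{30\tau}\qquad(z\in\Delta).\tag{4.2}$$
We shall contradict (4.1).

Factor $PX_*=\hat XN_x$ and $QY_*=\hat YN_y$, where $\hat X,\hat Y$ have orthonormal columns and $N_x,N_y$ are nonsingular. Define
$$\tilde T(z)=T(z)+\gamma\hat Y\hat X^H,\qquad\Lambda_z=\bigl[\,\tau^{-1}Q\tilde T(z),\ I\,\bigr].$$
We have $V^HT(z)x=0$ exactly when $\tilde T(z)x\in\operatorname{im}Q$, and in that case
$$\tilde T(z)x=\Lambda_zh_z(x).\tag{4.3}$$
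Also $\|\Lambda_{\lambda_*}\|\le\sqrt5$ and $\|\Lambda_z-\Lambda_{\lambda_*}\|\le\gamma/(10\tau)$ on $\Delta$.

First let $z=\lambda_*$ and $w=\tilde T(\lambda_*)x\in\operatorname{im}Q$. Multiplication by $Y_*^H$ gives $\gamma N_y^H\hat X^Hx=N_y^H\hat Y^Hw$. Hence
$$\gamma\hat X^Hx=\hat Y^Hw,\qquad T_*x=(I-\hat Y\hat Y^H)w.$$
The vector $x-T_*^\dagger T_*x$ lies in $\ker T_*$, which $P$ maps into $\operatorname{im}\hat X$. Thus $\|(I-\hat X\hat X^H)Px\|\le\|T_*x\|/\gamma$. Adding the squares of the two orthogonal components of $Px$ gives $\|Px\|\le\|w\|/\gamma$. Consequently
$$\|h_{\lambda_*}(x)\|\le\|T_*x\|+\sqrt2\,\tau\|Px\|\le\kappa\|w\|,\qquad\kappa:=\frac{5\tau}{2\gamma}.$$
By (4.3), this says that $\|h\|\le\kappa\|\Lambda_{\lambda_*}h\|$ for all $h\in\mathcal L(\lambda_*)$.

Now let $z\in\Delta$ and $h\in\mathcal L(z)$. Applying the last inequality to $\Pi(\lambda_*)h$ and using (4.2), we get
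$$\|h\|\le\kappa\|\Lambda_zh\|+\Bigl(s+\frac{\kappa\gamma}{10\tau}+\sqrt5\,\kappa s\Bigr)\|h\|.$$
The bracket is at most $\frac1{30}+\frac14+\frac{\sqrt5}{12}<0.47$, so $\|h\|\le1.9\,\kappa\|\Lambda_zh\|$. Since $h_z$ is injective, (4.3) shows that $\tilde T(z)$ is nonsingular on $\Delta$, and that $\|P\tilde T(z)^{-1}Q\|\le4.75/\gamma$.

It follows that $\psi=\det\tilde T/\det C$ is holomorphic and has no zero on $\Delta$, and
$$|\mu/\psi|=\bigl|\det(I-\gamma\hat X^H\tilde T^{-1}\hat Y)\bigr|\le5.75^{\ell}.\tag{4.4}$$

In the bases $[Y_1,Y_*]$ and $[X_1,X_*]$, the trailing block of $\tilde T(\lambda_*)$ is $\gamma N_y^HN_x$, and its Schur complement is $\Sigma$. As $|\det C(\lambda_*)|=\det\Sigma$,
$$|\psi(\lambda_*)|=\gamma^\ell\,|\det N_x\det N_y|=\varepsilon/6^\ell.$$
The function $\log|\psi|$ is harmonic. By (4.4), the left side of (4.1) is therefore at most $(5.75/6)^\ell\varepsilon<\varepsilon$, a contradiction. $\square$

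For a fixed problem and a single Jordan chain of length $m$, we obtain
$$\mathbb E\,e(\lambda_*)=O\bigl((\sin\xi\sin\eta)^{1/m}\bigr)$$
as the product of the sines tends to zero, uniformly in $U$, $V$ and $k$. In contrast to [3], only the eigenvectors need to be approximated. The rest of the Jordan chains may be far from the search spaces.

## 5. A deterministic extraction

For matrix polynomials the randomness can be confined to the proof.

**Theorem 8.** *Let $T$ be a regular matrix polynomial of degree $d\ge1$ on $D=\mathbb C$. The function $\rho$ alone yields a list $z_1,\dots,z_N$ with $N\le4kd$ and the following property. For every eigentriplet satisfying the hypotheses of Theorem 5 there is an index $j$ with*
$$|z_j-\lambda_*|\le6\pi\delta_*,\qquad\rho(z_j)\le2\delta_*.$$

*Proof.* For $\rho(z)<\infty$ let $\Delta(z)$ be the closed disc of radius $2\pi\rho(z)$ about $z$. Let $\nu$ be the expected counting measure of $\Theta$. The polynomial $\det T_\Gamma$ is almost surely nonzero and has degree at most $2kd$, so $\nu(\mathbb C)\le2kd$. Lemma 4 gives $\nu(\Delta(z))\ge\frac12$. Hence at most $4kd$ of these discs can be pairwise disjoint.

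Start the list with the base points. Call $z$ admissible if $\rho(z)<\infty$ and $\Delta(z)$ meets none of the discs of the listed points. As long as admissible points exist, append one at which $\rho$ is at most twice its infimum over all admissible points.

This is possible because the infimum is positive. Otherwise there would be admissible discs with radii tending to zero. Since $\nu$ is finite, their centres are bounded and accumulate at some $z$, and $\nu(\{z\})\ge\frac12$. By the last assertion of Lemma 4, $z$ is a base point, so the admissible discs do not contain it. Then every punctured neighbourhood of $z$ has mass at least $\frac12$, which is impossible for a finite measure.

The chosen discs are disjoint, so the construction stops with $N\le4kd$. At that stage $\Delta(\lambda_*)$ meets a chosen disc. Let $\Delta(z_j)$ be the first one. Either $z_j$ is a base point, or $\lambda_*$ was admissible when $z_j$ was chosen. In both cases $\rho(z_j)\le2\rho(\lambda_*)$, and so $|z_j-\lambda_*|\le6\pi\rho(\lambda_*)$. Theorem 5 completes the proof. $\square$

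One evaluation of $\rho$ requires only matrices of order $O(k+p)$, by Definition 2 and the proof of Lemma 4. We make no claim about the cost of the minimizations in Theorem 8.

Both $\Theta$ and the list may contain values far from the spectrum of $T$. A small resolution, however, certifies a small backward error.

**Lemma 9.** *If $\|T(z)\|\le\tau$ and $\rho(z)<\infty$, then*
$$\sigma_{n-1}(T(z))\,\sigma_n(T(z))\le14\,\tau\,\|\dot T(z)\|\,\rho(z).$$

*Proof.* We omit the argument $z$. The claim is trivial if $\sigma_n=0$, which covers base points. Otherwise, all unit vectors $x,y$ satisfy
$$\sigma_{n-1}\sigma_n\le2\bigl(\sigma_{n-1}|y^HTx|+\|Tx\|\,\|T^Hy\|\bigr).\tag{5.1}$$
This is clear if one of $\|Tx\|$, $\|T^Hy\|$ exceeds $\sigma_{n-1}/\sqrt2$, since the other is at least $\sigma_n$. If neither does, the coordinates in the singular bases satisfy $|x_n|,|y_n|\ge1/\sqrt2$, and
$$\frac{\sigma_n}2\le|y^HTx|+\sum_{j<n}\sigma_j|x_j||y_j|\le|y^HTx|+\frac{\|Tx\|\,\|T^Hy\|}{\sigma_{n-1}}.$$

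Take unit vectors that attain (3.7), and put $h=h_z(x)$, $g=g_z(y)$. Then $\|g\|\|h\|\le2\|\dot T\|\rho$. From (2.1) and (3.6),
$$\|Tx\|\le\sqrt2\,\|h\|,\qquad\|T^Hy\|\le\sqrt2\,\tau\|g\|,\qquad|y^HTx|=|(Qy)^HTx|\le\sqrt2\,\|g\|\|h\|.$$
Insert these in (5.1) and use $4(2+\sqrt2)<14$. $\square$

Thus one may discard all points of the list with $\rho(z_j)>2\delta$. Every eigenvalue with $\delta_*\le\delta$ keeps its approximation. Every remaining point with $\|T(z_j)\|\le\tau$ obeys the bound of Lemma 9 with $\rho(z_j)\le2\delta$.

Eigenvectors can be obtained by refined extraction [5], [6]. Let $u$ minimize $\|T(\lambda)u\|$ over the unit vectors of $\operatorname{im}U$. Comparison with the unit vector of $\operatorname{im}U$ closest to $x_*$ gives
$$\operatorname{dist}(u,\ker T_*)\le\|T_*^\dagger\|\bigl(\|T_*\|\sin\xi+2\|T(\lambda)-T_*\|\bigr).$$
The same holds on the left. Here, unlike in Theorem 5, the gap does enter.

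## 6. Examples

We use the following observation twice. Suppose that the available data do not change while $\lambda_*$ ranges over a set of area $\mathcal A$. Any $N$ discs of radius $\sqrt{\mathcal A/(2\pi N)}$ cover at most half of that set. So, for uniformly distributed $\lambda_*$, any list of $N$ numbers computed from the data, even by a randomized method, has at least this error with probability at least $\frac12$.

**Example 1 (the uncorrected problem).** For $0<\epsilon\le\frac12$ and $|s|\le1$, let
$$T(\lambda)=\begin{bmatrix}\lambda&\epsilon&-s\\\epsilon&0&1\\-s&1&0\end{bmatrix},\qquad U=V=[e_1,e_2].$$
The construction is related to [10, Example 1]. The only eigenvalue is $\lambda_*=-2\epsilon s$, with $x_*$ parallel to $(1,s,-\epsilon)^T$ and $y_*=\bar x_*$. It is well conditioned in every respect:
$$|\alpha_*|\ge\tfrac49,\qquad\|T(\lambda_*)\|\le3,\qquad\|T(\lambda_*)^\dagger\|\le1.$$
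Moreover $\sin\xi=\sin\eta\le\epsilon$. Nevertheless
$$\det V^HT(\lambda)U=-\epsilon^2,$$
so (1.2) has no solution, however small the angles are.

The projected function is also independent of $s$, while $\lambda_*$ fills a disc of radius $2\epsilon$. Hence no list of $N$ numbers computed from $V^HT(\lambda)U$ alone can guarantee an error below $\epsilon\sqrt{2/N}$. Second-order accuracy requires further data, such as the residuals.

With $U_1=V_1=e_3$, Algorithm 1 returns the single value
$$\lambda=\lambda_*-\tau\epsilon^2/\Gamma.$$

**Example 2 (sharpness of Theorem 5).** For $\alpha>0$, $0<a,b\le\frac18$ and $\frac12\le|s|\le1$, let
$$T(\lambda)=\begin{bmatrix}\alpha\lambda&b\\a&s\end{bmatrix},\qquad U=V=e_1,\qquad\tau=2.$$
Then $\lambda_*=ab/(\alpha s)$, $\sin\xi\le2a$, $\sin\eta\le2b$ and $|\alpha_0|\ge\frac{16}{17}\alpha$. Hence $\delta_*\le17ab/\alpha$.

Both block residuals are independent of $s$, while $\lambda_*$ fills an annulus of area $3\pi(ab/\alpha)^2$. Any list of $N$ numbers computed from them therefore has error at least $\delta_*/(14\sqrt N)$ with probability at least $\frac12$. For lists of bounded length, only the constant in the worst-case bound (3.9) can be improved.

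**Example 3 (the exponent in Theorem 7).** For $a,b>0$, let
$$T(\lambda)=\begin{bmatrix}\lambda^m+ab&b\\a&1\end{bmatrix},\qquad U=V=e_1.$$
The eigenvalue $0$ has one Jordan chain of length $m$, with $\tan\xi=a$ and $\tan\eta=b$. With $U_1=V_1=e_2$ we get $T_\Gamma(\lambda)=\lambda^m+ab(1-\Gamma/\tau)$. The error of Algorithm 1 is thus of exact order $(\tan\xi\tan\eta)^{1/m}$.

## 7. Conclusions

The two-sided projected problem of [8] can be unsolvable for arbitrarily good search spaces. A random correction formed from the block residuals restores solvability with high probability. Under the hypotheses of Theorem 5, the expected error is at most an absolute constant times $\tau\sin\xi\sin\eta/|\alpha_0|$, whatever the rest of the spectrum and the dimensions may be. Multiple and defective eigenvalues obey a Hölder bound governed by $\|T(\lambda_*)^\dagger\|$.

These results concern one extraction step in exact arithmetic. They provide one approximation near each well represented eigenvalue and do not count multiplicities. The effect of rounding errors, and the behaviour of the full Jacobi–Davidson iteration with this extraction, remain to be studied.

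## References

[1] L. Ahlfors and A. Beurling, *Conformal invariants and function-theoretic null-sets*, Acta Math., 83 (1950), pp. 101–129.

[2] H. Alexander, B. A. Taylor, and J. L. Ullman, *Areas of projections of analytic sets*, Invent. Math., 16 (1972), pp. 335–341.

[3] I. Babuška and J. Osborn, *Eigenvalue problems*, in Handbook of Numerical Analysis, Vol. II, North-Holland, 1991, pp. 641–787.

[4] J. Dufresnoy, *Sur les domaines couverts par les valeurs d'une fonction méromorphe ou algébroïde*, Ann. Sci. École Norm. Sup. (3), 58 (1941), pp. 179–259.

[5] Z. Jia and G. W. Stewart, *An analysis of the Rayleigh–Ritz method for approximating eigenspaces*, Math. Comp., 70 (2001), pp. 637–647.

[6] Z. Jia and Q. Zheng, *An analysis of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for nonlinear eigenvalue problems*, arXiv:2212.00302.

[7] M. Krishnapur, *From random matrices to random analytic functions*, Ann. Probab., 37 (2009), pp. 314–346.

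[8] H. Schwetlick and K. Schreiber, *A primal-dual Jacobi–Davidson-like method for nonlinear eigenvalue problems*, Report ZIH-IR-0613, TU Dresden, 2006, corrected 2007.

[9] H. Schwetlick and K. Schreiber, *Nonlinear Rayleigh functionals*, Linear Algebra Appl., 436 (2012), pp. 3991–4016.

[10] N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037, 2026.

[11] M. Sodin, *Zeros of Gaussian analytic functions*, Math. Res. Lett., 7 (2000), pp. 371–381.

[12] M. Strauss, *The Galerkin method for perturbed self-adjoint operators and applications*, J. Spectr. Theory, 4 (2014), pp. 113–151.
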